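\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\journalname{}
\begin{document}

\title{Converse theorems for hybrid extragradient methods and their breakdown on the Nash--Cournot model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Converse theorems for hybrid extragradient methods}
\institute{}
\maketitle

\begin{abstract}
We study how far the hypotheses of the three hybrid extragradient methods of Hieu, Muu and Anh can be relaxed, for one bifunction and one mapping. Suppose that the map $T$ generating the cuts is differentiable at an interior fixed point $x^*$. If $I-T'(x^*)$ is not monotone, there are starting points arbitrarily near $x^*$ from which the iterates stay away from $x^*$ for all relaxation parameters. For a continuous affine map of the whole space with a fixed point, the Mann form converges to the nearest fixed point for all starting points and admissible parameters if and only if the map is nonexpansive. We then treat the Nash--Cournot model that motivated the methods. There the plain extragradient iteration converges linearly for every admissible step size, but the hybrid methods can reach an empty set after finitely many steps. Consider tax-free and fee-free markets of $m$ firms that differ only by scale factors in their prices, with mean $1$ and variance $\sigma^2$, and tending uniformly to $1$. The asymptotic threshold for some admissible step size to give local convergence is $m\sigma^4=8$. For small step sizes we determine exactly which price slopes guarantee global convergence.
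\keywords{Equilibrium problem \and Hybrid method \and Extragradient method \and Necessary condition \and Nash--Cournot model}
\end{abstract}

\section{Introduction}
Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, $EP(f)$ is the set of points $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We write $F(S)$ for the fixed point set of a mapping $S:C\to C$.

Hieu, Muu and Anh \cite{HMA} motivate the search for a point of $EP(f)\cap F(S)$ by the following market. Each of $m\ge2$ firms chooses an output $x_j$ in an interval $K_j$. Firm $j$ sells at the price $p_j(s)=a_j-\beta_js$, where $s=\sum_ix_i$ and $\beta_j>0$, and pays a convex tax $\tau_j(x_j)$. The Nash equilibria form the set $EP(f)$ for $C=K=\prod_jK_j$ and
\begin{equation}\label{eq:f}
f(x,y)=\ip{Bx}{y-x}+\psi(y)-\psi(x),
\end{equation}
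where
$$
(Bx)_j=\beta_j\sum_{i\ne j}x_i,\qquad \psi(y)=\sum_j\bigl(\beta_jy_j^2-a_jy_j+\tau_j(y_j)\bigr).
$$
The mapping $S$ is the proximal operator on $K$ of a sum of convex fees $\sum_j\varphi_j(x_j)$.

The three algorithms of \cite{HMA} handle $N$ bifunctions and $M$ mappings in parallel. The obstruction studied here already occurs for $N=M=1$, so we describe only that case. The extragradient map $E_\rho$ of \cite{QMN} is defined by
\begin{equation}\label{eq:E}
\left\{\begin{aligned}
y&=\arg\min\{\rho f(x,v)+\tfrac12\|v-x\|^2:v\in C\},\\
E_\rho x=z&=\arg\min\{\rho f(y,v)+\tfrac12\|v-x\|^2:v\in C\}.
\end{aligned}\right.
\end{equation}
With $T=SE_\rho$, Algorithms 1 and 3 of \cite{HMA} take the \emph{Mann form}
\begin{equation}\label{eq:mann}
\left\{\begin{aligned}
&u_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
&C_n=\{v\in C:\|u_n-v\|\le\|x_n-v\|\},\\
&Q_n=\{v\in C:\ip{x_0-x_n}{v-x_n}\le0\},\\
&x_{n+1}=P_{C_n\cap Q_n}x_0.
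\end{aligned}\right.
\end{equation}
Algorithm 2 takes the \emph{Halpern form}, in which the first two lines become
\begin{equation}\label{eq:halpern}
\left\{\begin{aligned}
&u_n=\alpha_nx_0+(1-\alpha_n)Tx_n,\\
&C_n=\{v\in C:\|u_n-v\|^2\le\alpha_n\|x_0-v\|^2+(1-\alpha_n)\|x_n-v\|^2\}.
\end{aligned}\right.
\end{equation}
The projection step goes back to Haugazeau; see \cite{BC}. For nonexpansive $T$, the two forms are due to Nakajo and Takahashi \cite{NT} and to Martinez-Yanes and Xu \cite{MX}. Anh \cite{Anh} combined \eqref{eq:E} with \eqref{eq:mann}.

The theorems of \cite{HMA} assume that $f$ is pseudomonotone. Weaker sufficient conditions are known for related hybrid schemes. Marino and Xu \cite{MaX} treat strict pseudocontractions. Strodiot, Vuong and Nguyen \cite{SVN} and Deng, Hu and Fang \cite{DHF} replace pseudomonotonicity by the existence of a Minty solution, that is, a point $x^*$ with $f(y,x^*)\le0$ for all $y\in C$. In the negative direction, Pethick et al.\ \cite{Pet} and Gorbunov et al.\ \cite{Gor} give nonmonotone problems on which the extragradient iteration itself fails. These works do not decide whether the hybrid step needs a monotonicity hypothesis when the underlying iteration already converges linearly. We know of no earlier converse theorem of this kind.

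We show that it does. Let $T$ be differentiable at a fixed point $x^*$ in the interior of $C$.
\begin{itemize}
\item If from every nearby starting point \emph{some} choice of $\{\alpha_n\}$ gives convergence to $x^*$, then $I-T'(x^*)$ is monotone (Theorem~\ref{th:1}). This remains true if the cuts are shifted arbitrarily or old cuts are kept.
\item If from every nearby starting point \emph{every} admissible choice gives convergence of \eqref{eq:mann} to $x^*$, then $\|T'(x^*)\|\le1$ (Theorem~\ref{th:2}).
\end{itemize}
Both conditions are sufficient in their strict forms. By contrast, $x_{n+1}=Tx_n$ converges locally as soon as $T'(x^*)$ has spectral radius less than $1$.

This difference affects the market above. The introduction of \cite{HMA} asserts that \eqref{eq:f} is monotone, but it is in general not even pseudomonotone (Remark~\ref{rem:f}). We prove that the plain iteration converges linearly for every admissible step size, and that the hybrid methods behave as follows.
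\begin{itemize}
\item For small step sizes, they converge globally in all markets with given slopes, compact strategy sets and a common solution if and only if $(\sum_j\beta_j)(\sum_j\beta_j^{-1})\le(m+2)^2$ (Theorem~\ref{th:3}).
\item Let $p_j(s)=\beta_j(m+1-s)$, without taxes or fees, where the slopes have mean $1$ and variance $\sigma^2$. If $m\to\infty$ and the slopes tend uniformly to $1$, the threshold for some admissible step size to give local convergence is $m\sigma^4=8$ (Theorem~\ref{th:4}).
\item If in this market the slopes lie in $[\frac12,\frac32]$ and $m\sigma^4\ge1000$, then from $x_0=0$ all three algorithms reach $C_n\cap Q_n=\emptyset$, for all admissible parameters (Theorem~\ref{th:5}).
\end{itemize}

Section 2 fixes the terminology and collects standard facts. Section 3 contains the converse theorems and the analysis of the market. Section 4 gives a duopoly in which the breakdown can be checked by hand.

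\section{Preliminaries}
The subscripts $0,k,n$ number iterates, and $i,j$ number coordinates. Convergence means convergence in norm. A bounded linear operator $G$ is monotone if $\ip{Gv}{v}\ge0$ for all $v$.

A sequence $\{\alpha_n\}\subset(0,1)$ is \emph{admissible} if $\limsup\alpha_n<1$ in the Mann form, and if $\alpha_n\to0$ in the Halpern form. These are the conditions of \cite{HMA}, where Algorithm 3 also requires $\liminf\alpha_n>0$. A \emph{run} is a sequence generated by either form with admissible parameters. It \emph{breaks down} if $C_n\cap Q_n=\emptyset$ for some $n$. Such a run is not regarded as convergent.

Put $g_n=x_n-Tx_n$. Expanding the squares gives
\begin{equation}\label{eq:cut}
C_n=\{v\in C:\ip{g_n}{x_n-v}\ge\gamma_n\},
\end{equation}
where, in the Mann and Halpern forms respectively,
$$
\gamma_n=\tfrac12(1-\alpha_n)\|g_n\|^2,\qquad
\gamma_n=\tfrac12\bigl(\|g_n\|^2-\alpha_n\|x_0-Tx_n\|^2\bigr).
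$$
In the Mann form, $x_{n+1}=x_n$ forces $g_n=0$, and the run is constant from then on. We may therefore ignore the stopping test of \cite{HMA}.

\begin{definition}
A finite or infinite sequence $\{x_n\}\subset C$ is a \emph{hybrid sequence} for $T:C\to C$ if $x_{n+1}=P_{C\cap\Omega_n}x_0$ whenever $x_{n+1}$ is defined. Here $\Omega_n$ is the intersection of $\{v\in H:\ip{x_0-x_n}{v-x_n}\le0\}$ with finitely many sets of the form
$$
\{v\in H:\ip{x_k-Tx_k}{x_k-v}\ge\gamma\},\qquad k\le n,\quad \gamma\in\mathbb R.
$$
\end{definition}
Every run is a hybrid sequence. So is the sequence of the shrinking projection method \cite{TTK}, which keeps all the cuts.

Let $\Delta(x_0,p)=\{x:\ip{x_0-x}{p-x}\le0\}$ be the ball with diameter $[x_0,p]$. The following facts are standard; compare \cite{BC,HMA}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Every hybrid sequence satisfies
$$\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\|x_{n+1}-x_n\|^2.$$
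\item[(ii)] In a run, if $x_n\in\Delta(x_0,p)$ and $p\in C_n$, then $x_{n+1}$ is defined and lies in $\Delta(x_0,p)$. A point $p\in C$ lies in $C_n$ whenever $\|Tx_n-p\|\le\|x_n-p\|$.
\item[(iii)] If a run is infinite and $\{x_n\}$, $\{Tx_n\}$ are bounded, then $g_n\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\ip{x_n-x_0}{x_{n+1}-x_n}\ge0$. In (ii) we have $p\in C_n\cap Q_n$, and the variational characterization of the projection gives $x_{n+1}\in\Delta(x_0,p)$. The last assertion of (ii) holds because $\gamma_n\le\frac12\|g_n\|^2$. In (iii), part (i) gives $x_{n+1}-x_n\to0$. Since $\gamma_n\le\|g_n\|\,\|x_{n+1}-x_n\|$, admissibility yields $g_n\to0$. \qed
\end{proof}

By a \emph{market} we mean the model \eqref{eq:f} with compact intervals $K_j$ of positive length and finite convex functions $\tau_j,\varphi_j$ on $\mathbb R$. Write
$$
e=(1,\dots,1)^T,\quad J=ee^T,\quad D=\diag(\beta_j),\quad A=D(I+J),
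$$
so that $B=D(J-I)=A-2D$. A point $x^*$ is an equilibrium if and only if each $x_j^*$ minimizes
\begin{equation}\label{eq:chi}
\chi_j(t)=\tau_j(t)+\bigl((Ax^*)_j-a_j\bigr)t\quad(t\in K_j),\qquad \chi_j(t)=+\infty\quad(t\notin K_j).
\end{equation}
After division by $\beta_j$, these are the optimality conditions on $K$ for the strongly convex function
$$
\tfrac12\ip{(I+J)x}{x}+\sum_j\bigl(\tau_j(x_j)-a_jx_j\bigr)/\beta_j .
$$
Hence there is exactly one equilibrium $x^*$. This reweighting is classical \cite{Ros,MS}; for the present model see also \cite{MNQ}. As in \cite{HMA}, we always assume that a common solution exists, that is, $Sx^*=x^*$.

The step sizes allowed in \cite{HMA} are $\rho<\min\{1/(2c_1),1/(2c_2)\}$, where
$$
f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2 .
$$
For \eqref{eq:f} the left side equals $\ip{B(y-x)}{z-y}$, so this inequality holds exactly when $2\sqrt{c_1c_2}\ge\|B\|$. Accordingly, we call $\rho$ \emph{admissible} if $0<\rho<1/\|B\|$.

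A market is \emph{linear} if it has no taxes and no fees and $x^*\in\operatorname{int}K$. In that case $T=E_\rho$. Put
$$
h_j=\frac{\rho\beta_j}{1+2\rho\beta_j},\qquad V=\diag(h_j),\qquad \delta=(I+J)(x^*-x).
$$
Solving \eqref{eq:E} without the constraint gives
\begin{equation}\label{eq:lin}
y_j-x_j=h_j\delta_j,\qquad z_j-x_j=h_j\bigl[(1+h_j)\delta_j-\ip h\delta\bigr].
\end{equation}
These formulas describe \eqref{eq:E} whenever both resulting points lie in $K$, in particular near $x^*$. At such points
\begin{equation}\label{eq:G}
x-E_\rho x=G_\rho(x-x^*),\qquad G_\rho=(V+V^2-hh^T)(I+J).
\end{equation}

\begin{remark}\label{rem:f}
We have $f(x,y)+f(y,x)=-\ip{B(x-y)}{x-y}$. This is positive when $x-y$ is a nonzero multiple of $(1,-1,0,\dots,0)$, so \eqref{eq:f} is never monotone. In a linear market, $f(x^*+d,x^*)=-\ip\beta d\ip ed$, which takes positive values unless all slopes are equal. With unequal slopes, $f$ is therefore not pseudomonotone. It has no Minty solution either, because such a point would be an equilibrium. Thus our examples do not contradict the theorems of \cite{HMA,SVN,DHF}, and our convergence results do not follow from them.
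\end{remark}

\section{Main results}
Our basic tool is a cone that a hybrid sequence cannot leave until it has moved too far from $x_0$.

\begin{lemma}\label{lem:cone}
Let $\mathcal K\subset H$ be a convex cone containing $0$, let $R>0$, and put
$$U=\{x\in x_0+\mathcal K:\|x-x_0\|\le R\}.$$
Suppose that $U\subset C$ and that $Tx-x\in\mathcal K$ for all $x\in U$. Then, in any hybrid sequence starting at $x_0$, every term with $\|x_n-x_0\|\le R$ lies in $U$. If the sequence converges to a point $q$ with $\|q-x_0\|\le R$, then $q\in\overline U$.
\end{lemma}
\begin{proof}
We use induction, starting from $x_0\in U$. Let $\|x_{n+1}-x_0\|\le R$. By Lemma~\ref{lem:basic}(i) and the induction hypothesis, $x_0,\dots,x_n\in U$. Put $\tilde x=P_{\Omega_n}x_0$. Since $\Omega_n$ is a nonempty polyhedron, there are multipliers $\lambda,t_0,\dots,t_n\ge0$ with
$$
\tilde x-x_0=\lambda(x_n-x_0)+\sum_{k\le n}t_k(Tx_k-x_k)\in\mathcal K .
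$$
Also $\|\tilde x-x_0\|\le\|x_{n+1}-x_0\|\le R$. Hence $\tilde x\in U\subset C$, and so $x_{n+1}=\tilde x$. The last assertion follows because $\|x_n-x_0\|$ is nondecreasing. \qed
\end{proof}

\begin{theorem}\label{th:1}
Let $T:C\to C$ be Fr\'echet differentiable at a fixed point $x^*\in\operatorname{int}C$, and suppose that $G=I-T'(x^*)$ is not monotone. Then there is $c>0$ with the following property. Every neighbourhood of $x^*$ contains a nonempty open set of points $x_0\ne x^*$ such that every hybrid sequence starting at $x_0$ satisfies
$$
\|x_n-x^*\|\ge c\,\|x_0-x^*\|\qquad\text{for all } n.
$$
Moreover, no such sequence converges to a fixed point $q$ with $\|q-x_0\|\le\|x^*-x_0\|$.
\end{theorem}
\begin{proof}
Take $x^*=0$. Choose a unit vector $\ell$ with $\ip{G\ell}\ell=-2\mu<0$, and put
$$
w=-G^*\ell-\mu\ell,\qquad L=\|w\|+1.
$$
Then $\ip\ell w=\mu$. Fix $0<\eta<\min\{1,\mu/2\}$ such that $\eta(\frac32L^2+3L+\mu)\le\mu^2/2$. Let $x_0=\varepsilon w'$, where $\varepsilon>0$ and $\|w'-w\|<\eta$. In Lemma~\ref{lem:cone} take
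$$
\mathcal K=\{v:\ip\ell v\ge0\},\qquad R=(1+\eta)\|x_0\|.
$$

Let $x=\varepsilon\xi\in U$. Then $\|\xi\|\le3L$ and $\ip\ell\xi\ge\ip\ell{w'}\ge\mu-\eta$. From $\|\xi-w'\|^2\le(1+3\eta)\|w'\|^2$ we get $\ip{w'}\xi\ge-\frac32\eta L^2$. Therefore
$$
\ip\ell{-G\xi}=\ip w\xi+\mu\ip\ell\xi\ge-\tfrac32\eta L^2-3\eta L+\mu(\mu-\eta)\ge\mu^2/2 .
$$
For all small $\varepsilon$, uniformly in $w'$, we thus have $U\subset C$ and $\ip\ell{Tx-x}\ge\varepsilon\mu^2/4$ on $U$. So Lemma~\ref{lem:cone} applies. The closed set $U$ contains no fixed point, which proves the last assertion.

If $x_n\in U$, then $\|x_n\|\ge\varepsilon\mu/2\ge\mu\|x_0\|/(2L)$. Otherwise $\|x_n-x_0\|>R$, and $\|x_n\|\ge\eta\|x_0\|$. Take $c=\min\{\eta,\mu/(2L)\}$. \qed
\end{proof}

\begin{theorem}\label{th:2}
Let $T:C\to C$ be Fr\'echet differentiable at a fixed point $x^*\in\operatorname{int}C$, with $\|T'(x^*)\|>1$. Then every neighbourhood of $x^*$ contains a point $x_0$ such that, for some sequence $\{\alpha_n\}\subset(0,1)$ taking at most two values, the run \eqref{eq:mann} does not converge to any fixed point $q$ with $\|q-x_0\|\le\|x^*-x_0\|$.
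\end{theorem}
\begin{proof}
Take $x^*=0$. By Theorem~\ref{th:1} we may assume that $G=I-T'(0)$ is monotone. We use shallow cuts to lead the run to a point where one deep cut overshoots.

Choose $p$ with $\|p-Gp\|>\|p\|$, scaled so that $d=Gp$ is a unit vector. Then $0\le\ip dp<\frac12$. Fix $\lambda$ with $\ip dp<\lambda<\frac12$. Since $\|p+td\|-t\to\ip dp$ as $t\to\infty$, we can fix $t>0$ such that $w=p+td$ satisfies $\|w\|<t+\lambda$.

For $g\ne0$, the distance from $w$ to $\{v:\ip g{x-v}\ge\lambda\|g\|^2\}$ is at least
$$
\Phi(x,g)=\frac{\ip g{w-x}}{\|g\|}+\lambda\|g\|.
$$
As $\Phi(p,d)=t+\lambda$, there is $\eta>0$ such that
\begin{equation}\label{eq:over}
\|x-p\|\le\eta,\quad\|g-Gx\|\le\eta\quad\Longrightarrow\quad g\ne0,\quad\Phi(x,g)>\|w\|.
\end{equation}

Replacing $T$ by $x\mapsto T(\varepsilon x)/\varepsilon$ and $C$ by $C/\varepsilon$ only rescales the runs. For all small $\varepsilon$, the rescaled data satisfy $\Delta:=\Delta(w,p)\subset C$ and
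$$
\|x-Tx-Gx\|\le\min\{\eta,\eta/(2t)\}\qquad(x\in\Delta).
$$
It suffices to treat these data with $x_0=w$.

For $x\in\Delta$, monotonicity gives
$$
\ip{Gx}{x-p}\ge\ip d{x-p}=t^{-1}\ip{w-p}{x-p}\ge t^{-1}\|x-p\|^2 .
$$
Consequently,
\begin{equation}\label{eq:steer}
\ip{x-Tx}{x-p}\ge\eta^2/(2t)\qquad\text{if } x\in\Delta,\ \|x-p\|\ge\eta .
\end{equation}
Let $L$ bound $\|x-Tx\|$ on $\Delta$. Start the run with a constant $\alpha\in(0,1)$ such that $(1-\alpha)L^2\le\eta^2/t$. As long as $x_n\in\Delta$ and $\|x_n-p\|\ge\eta$, \eqref{eq:cut} and \eqref{eq:steer} give $p\in C_n$, and hence $x_{n+1}\in\Delta$. This cannot continue forever, since $g_n\to0$ would contradict \eqref{eq:steer}.

From the first $n$ with $\|x_n-p\|<\eta$ onwards, use the parameter $1-2\lambda$. By \eqref{eq:over}, either the run breaks down or $\|x_{n+1}-x_0\|>\|x^*-x_0\|$. Lemma~\ref{lem:basic}(i) completes the proof. \qed
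\end{proof}

\begin{remark}
The strict forms of both conditions are sufficient. If $G$ is strongly monotone, there are $c,L>0$ such that, near $x^*$,
$$
\ip{x-Tx}{x-x^*}\ge c\|x-x^*\|^2,\qquad\|x-Tx\|\le L\|x-x^*\|.
$$
Take a constant $\alpha\in(0,1)$ with $(1-\alpha)L^2\le2c$. By Lemma~\ref{lem:basic}, a run \eqref{eq:mann} starting near $x^*$ stays in $\Delta(x_0,x^*)$ and has $g_n\to0$, so it converges to $x^*$. If $\|T'(x^*)\|<1$, the same argument applies to all admissible parameters in both forms.
\end{remark}

\begin{remark}
The half-space in Theorem~\ref{th:1} is a counterpart of the classical fact that a positive real zero of a transfer function forces undershoot \cite{Mid}. The point $p=(I+tG)^{-1}w$ in Theorem~\ref{th:2} lies on Browder's approximating curve \cite{Bro}.
\end{remark}

For affine problems we obtain converses of the Nakajo--Takahashi theorem and of its extragradient version.

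\begin{corollary}
Let $C=H$.
\begin{enumerate}
\item[(i)] Let $T$ be continuous and affine, with $F(T)\ne\emptyset$. Every run \eqref{eq:mann}, from every $x_0$, converges to $P_{F(T)}x_0$ if and only if $T$ is nonexpansive.
\item[(ii)] Let $f(x,y)=\ip{A_0(x-x^*)}{y-x}$ with $A_0\ne0$ bounded and linear, and let $S=I$. Every run \eqref{eq:mann}, from every $x_0$ and with every $\rho\in(0,1/\|A_0\|)$, converges to $P_{EP(f)}x_0$ if and only if $A_0$ is monotone.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Necessity follows from Theorem~\ref{th:2}. Sufficiency is the theorem of \cite{NT}: if $T$ is nonexpansive, $F(T)\ne\emptyset$ and $\sup\alpha_n<1$, then \eqref{eq:mann} converges to $P_{F(T)}x_0$.

(ii) Take $x^*=0$. Then $I-E_\rho=\rho(I-\rho A_0)A_0$, so $F(E_\rho)=EP(f)$. If $A_0$ is not monotone, neither is $I-E_\rho$ for small $\rho$, and Theorem~\ref{th:1} applies. If $A_0$ is monotone, the identity
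$$
\|x\|^2-\|z\|^2=\|x-y\|^2-\rho^2\|A_0(x-y)\|^2+2\rho\ip{A_0y}y
$$
shows that $E_\rho$ is nonexpansive. \qed
\end{proof}

We turn to markets. For a positive diagonal matrix $W$, write $\ip uv_W=\ip{Wu}v$, with norm $\|\cdot\|_W$. The next lemma is a weighted version of the usual extragradient estimate \cite{QMN} that retains the curvature of $\psi$.

\begin{lemma}\label{lem:eg}
In a market, let $x\in K$ and let $y,z$ be given by \eqref{eq:E}. Put $\bar y=y-x^*$, $u=x-y$ and $v=z-y$. Then
\begin{align*}
\|x-x^*\|_W^2-\|z-x^*\|_W^2\ge{}&\|u\|_W^2-\rho^2\|Bu\|_W^2\\
&+2\rho\bigl[\ip{A\bar y}{\bar y}_W+2\ip{D\bar y}v_W+2\ip{Dv}v_W\bigr].
\end{align*}
\end{lemma}
\begin{proof}
The optimality conditions for \eqref{eq:E} are
\begin{equation}\label{eq:opt}
u=\rho(A\bar y+Bu+w),\qquad u-v=\rho(A\bar y+2Dv+w'),
\end{equation}
where $w_j\in\partial\chi_j(y_j)$ and $w'_j\in\partial\chi_j(z_j)$, with $\chi_j$ as in \eqref{eq:chi}. Subtraction gives
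\begin{equation}\label{eq:diff}
\rho(w-w')=v-\rho Bu+2\rho Dv .
\end{equation}
Since $x_j^*$ minimizes $\chi_j$,
$$
w_j'(\bar y_j+v_j)\ge\chi_j(z_j)-\chi_j(x_j^*)\ge\chi_j(z_j)-\chi_j(y_j)\ge w_jv_j .
$$
Hence $\ip{w'}{\bar y}_W\ge\ip{w-w'}v_W$. The left side of the claimed inequality equals $\|u\|_W^2-\|v\|_W^2+2\ip{u-v}{\bar y}_W$. By \eqref{eq:opt} and \eqref{eq:diff}, it is at least
$$
\|u\|_W^2+\|v\|_W^2-2\rho\ip{Bu}v_W+2\rho\ip{A\bar y+2Dv}{\bar y}_W+4\rho\ip{Dv}v_W .
$$
Finally, $\|v\|_W^2-2\rho\ip{Bu}v_W\ge-\rho^2\|Bu\|_W^2$. \qed
\end{proof}

\begin{lemma}\label{lem:dich}
In a market, let $\rho$ be admissible, $T=SE_\rho$ and $W=D^{-1}$. Then
\begin{equation}\label{eq:contr}
\|Tx-x^*\|_W\le(1+2\rho\beta_{\min})^{-1/2}\|x-x^*\|_W\qquad(x\in K).
\end{equation}
In particular, $x_{n+1}=Tx_n$ converges linearly to $x^*$. Every run either breaks down or converges to $x^*$. It converges if $\|E_\rho x-x^*\|\le\|x-x^*\|$ on $K\cap\Delta(x_0,x^*)$.
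\end{lemma}
\begin{proof}
The matrix $B$ is self-adjoint for $\ip\cdot\cdot_W$. Its $W$-norm is therefore its spectral radius, which is at most $\|B\|$. The bracket in Lemma~\ref{lem:eg} equals
$$
\|\bar y\|^2+\ip e{\bar y}^2+2\ip{\bar y}v+2\|v\|^2\ge\|z-x^*\|^2\ge\beta_{\min}\|z-x^*\|_W^2 .
$$
This proves \eqref{eq:contr} for $E_\rho$. It follows for $T$ because $S$ fixes $x^*$ and acts nonexpansively on each coordinate separately.

An infinite run is bounded, so $g_n\to0$, and \eqref{eq:contr} then forces $x_n\to x^*$. Under the last hypothesis, the run is infinite by Lemma~\ref{lem:basic}(ii). \qed
\end{proof}

\begin{theorem}\label{th:3}
Let $\kappa=(\sum_j\beta_j)(\sum_j\beta_j^{-1})$.
\begin{enumerate}
\item[(i)] If $\kappa\le(m+2)^2$ and $0<\rho\|B\|\le1/57$, then every run converges to $x^*$, in every market with these slopes.
\item[(ii)] If $\kappa>(m+2)^2$, the market is linear and $\rho$ is small enough, then every neighbourhood of $x^*$ contains a nonempty open set of starting points from which every run breaks down.
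\end{enumerate}
\end{theorem}
\begin{proof}
We have $D^{-1/2}AD^{-1/2}=I+(D^{1/2}e)(D^{-1/2}e)^T$. The two vectors have inner product $m$, and the product of their norms is $\sqrt\kappa$. The least eigenvalue of the symmetric part is therefore $1+(m-\sqrt\kappa)/2$. Thus $A$ is monotone exactly when $\kappa\le(m+2)^2$. Since $G_\rho/\rho\to A$ as $\rho\to0$, part (ii) follows from Theorem~\ref{th:1} and Lemma~\ref{lem:dich}.

For (i), put $q=\beta_{\max}/\beta_{\min}$ and $\theta=\rho\|B\|$. Apply the Cauchy--Schwarz inequality to $D^{1/2}e$ and to $D^{-1/2}e$ with its largest and smallest entries interchanged. This gives $\sqrt\kappa\ge m-2+q^{1/2}+q^{-1/2}$, so $q\le(2+\sqrt3)^2<14$.

We use the notation of Lemma~\ref{lem:eg}. Since $\ip{w-w'}v\le0$, \eqref{eq:diff} gives $\|v\|\le\theta\|u\|$. Take the inner product of the first equation in \eqref{eq:opt} with $D^{-1}\bar y$. As $w_j\bar y_j\ge0$, we get
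$$
\rho\|\bar y\|^2\le\ip{u-\rho Bu}{D^{-1}\bar y}\le(1+\theta)\|u\|\,\|\bar y\|/\beta_{\min}.
$$
Hence $\rho\|D\bar y\|\le14(1+\theta)\|u\|$. Lemma~\ref{lem:eg} with $W=I$ and the monotonicity of $A$ now yield
$$
\|x-x^*\|^2-\|z-x^*\|^2\ge(1+\theta)(1-57\theta)\|u\|^2\ge0 .
$$
Lemma~\ref{lem:dich} finishes the proof. \qed
\end{proof}

Theorem~\ref{th:3} leaves open whether a larger step size can help. We answer this for the \emph{symmetric market}, which has no taxes or fees and is given by
$$
p_j(s)=\beta_j(m+1-s),\qquad K=[0,m+1]^m .
$$
Its firms differ only in the units in which they count their profits. It is linear, with $x^*=e$. A common factor in the slopes can be absorbed in $\rho$, so we normalize $\frac1m\sum_j\beta_j=1$ and put $\sigma^2=\frac1m\sum_j(\beta_j-1)^2$. Since $Be=(m-1)\beta$ and $0\le B\le\beta e^T$ entrywise,
\begin{equation}\label{eq:norm}
(m-1)\sqrt{1+\sigma^2}\le\|B\|\le m\sqrt{1+\sigma^2}.
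\end{equation}
For $v\in\mathbb R^m$, let $v^\perp$ be its projection onto $e^\perp$. We shall use the identity
\begin{equation}\label{eq:var}
\|v^\perp\|^2=\frac1{2m}\sum_{i,j}(v_i-v_j)^2 .
\end{equation}

\begin{lemma}\label{lem:valid}
In the symmetric market with $\rho m\le1$, formulas \eqref{eq:lin} and \eqref{eq:G} hold at every $x\in K$ with $\ip ex\le m+1$.
\end{lemma}
\begin{proof}
The points in \eqref{eq:lin} can be written as
\begin{align*}
y_j&=(1-2h_j)x_j+h_j\Bigl(m+1-\sum_{i\ne j}x_i\Bigr),\\
z_j&=(1-2h_j)x_j+h_j\Bigl(m+1-\sum_{i\ne j}y_i\Bigr).
\end{align*}
As $0<h_j<\frac12$, we have $y\in K$. Put $\nu=m+1-\ip ex\ge0$, so that $\delta_j=\nu-x_j\le\nu$. Since $\sum_jh_j\le\rho m\le1$, we get $\ip ey\le\ip ex+\nu=m+1$. Hence $z\in K$ as well. \qed
\end{proof}

\begin{theorem}\label{th:4}
Consider a sequence of symmetric markets with
$$
m\to\infty,\qquad\max_j|\beta_j-1|\to0,\qquad m\sigma^4\to\Lambda\in[0,\infty].
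$$
The following hold for all large $m$.
\begin{enumerate}
\item[(i)] If $\Lambda<8$, then for the admissible step size $\rho=1/\bigl((m+1)\sqrt{1+\sigma^2}\bigr)$, every run with $x_0=0$ or $\|x_0-e\|\le m^{-1/2}$ converges to $e$.
\item[(ii)] If $\Lambda>8$, then for every admissible $\rho$, every neighbourhood of $e$ contains a nonempty open set of starting points from which every run breaks down.
\end{enumerate}
\end{theorem}
\begin{proof}
All error terms below are uniform over the step sizes under consideration. In case (ii) we have $m\sigma^2\to\infty$, and \eqref{eq:norm} gives
\begin{equation}\label{eq:gap}
1-\rho m\ge(1+o(1))\sigma^2/2 .
\end{equation}
Thus in both cases $\rho\le1/(m+1)$ for large $m$. Put
$$
\omega=\sum_j\frac{\rho\beta_j}{1+3\rho\beta_j}<\rho m,\qquad L=\frac{\rho m}{1-\omega}\le m .
$$
The Sherman--Morrison formula applied to \eqref{eq:G} gives
$$
\rho\,G_\rho^{-1}=(I+J)^{-1}\Sigma,\qquad\Sigma=\diag(d_j)+\frac Lm\,rr^T,
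$$
where
$$
d_j=\frac{\rho}{h_j(1+h_j)}=\frac1{\beta_j}+\rho+\frac{\rho^2\beta_j}{1+3\rho\beta_j},\qquad
r_j=\frac{1+2\rho\beta_j}{1+3\rho\beta_j}.
$$
Both $d_j$ and $r_j$ tend uniformly to $1$. As functions of $\beta_j$, the first has derivative $-1+o(1)$ and the second has derivative of modulus at most $\rho$. By \eqref{eq:var},
$$
\|d^\perp\|=(1+o(1))\sqrt m\,\sigma,\qquad\|r^\perp\|\le\rho\sqrt m\,\sigma\to0 .
$$

Write $v=u+te$ with $u\perp e$. Then $(I+J)^{-1}v=u+te/(m+1)$, and so
\begin{align}
\rho\ip{G_\rho^{-1}v}v&=\ip{\Sigma u}u+\frac{m+2}{m+1}\,t\ip{\Sigma e}u+\frac{t^2}{m+1}\ip{\Sigma e}e\notag\\
&=(1+o(1))\|u\|^2+t\ip bu+(1+o(1))(1+L)t^2,\label{eq:form}
\end{align}
uniformly in $u$ and $t$. Here
$$
b=\frac{m+2}{m+1}\Bigl(d^\perp+L\frac{\ip re}m\,r^\perp\Bigr),\qquad
\|b\|=\bigl(1+o(1)+O(\rho L)\bigr)\sqrt m\,\sigma .
$$

In case (i), $\omega=\rho m+O(1/m)$, so
$$
1/L=(1+o(1))\sigma^2/2+O(1/m).
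$$
Hence $L\to\infty$ and $m\sigma^2/L\to\Lambda/2$. We always have $\rho L\le1$, and $\rho L\to0$ if $\Lambda>0$. It follows that $\|b\|^2/(4L)\to\Lambda/8<1$. Since $\rho\|v\|^2\le\rho\|u\|^2+t^2$, \eqref{eq:form} shows that, for large $m$,
$$
\ip{G_\rho^{-1}v}v\ge\|v\|^2\qquad\text{for all } v.
$$
Thus $\|I-G_\rho\|\le1$. For the starting points in (i), we have $\ip ex\le m+1$ on $\Delta(x_0,e)$. Lemmas~\ref{lem:valid} and~\ref{lem:dich} give convergence.

In case (ii), \eqref{eq:gap} gives $L\le(2+o(1))/\sigma^2$. Hence $\rho L\to0$ and
$$
\frac{\|b\|^2}{4(1+L)}\ge(1+o(1))\frac{m\sigma^4}8 .
$$
For large $m$, the choice $u=-b/2$, $t=1$ therefore makes \eqref{eq:form} negative. So $G_\rho$ is not monotone, and Theorem~\ref{th:1} and Lemma~\ref{lem:dich} apply. \qed
\end{proof}

\begin{remark}
If half of the slopes equal $1+\sigma$ and half equal $1-\sigma$, then $\kappa=m^2/(1-\sigma^2)$. The threshold of Theorem~\ref{th:3} is then $\sigma\sim2m^{-1/2}$, while that of Theorem~\ref{th:4} is $\sigma\sim(8/m)^{1/4}$. Between them, all sufficiently small step sizes fail to give local convergence, whereas a step size close to $1/\|B\|$ succeeds.
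\end{remark}

The failure also occurs from the starting point at which no firm produces anything.

\begin{theorem}\label{th:5}
In the symmetric market, suppose that $\beta_j\in[\frac12,\frac32]$ for all $j$ and that $m\sigma^4\ge1000$. Then, for every admissible $\rho$, no hybrid sequence for $E_\rho$ starting at $x_0=0$ converges to $e$, and every run starting at $0$ breaks down.
\end{theorem}
\begin{proof}
We have $\sigma^2\le\frac14$, so $m\sigma^2\ge4000$ and $m\ge16000$. We twice use the bound $(1+t)^{-1/2}\le1-t/2+3t^2/8$ for $t\ge0$. Together with \eqref{eq:norm}, it gives
\begin{equation}\label{eq:rm}
\rho m\le1-\frac{2\sigma^2}5+\frac1{m-1}\le1-\frac{\sigma^2}3 .
\end{equation}
Let $\mathcal K$ consist of the vectors $(\xi(\beta_j))_j$, where $\xi\in C^1[\frac12,\frac32]$ is nonnegative and
\begin{equation}\label{eq:elas}
\tfrac12\xi(b)\le b\,\xi'(b)\le\tfrac32\xi(b)\qquad\text{for all } b.
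\end{equation}
This is a convex cone. Take $R=\sqrt m$ in Lemma~\ref{lem:cone}. Then $U\subset K$.

Let $x\in U$ be represented by $\xi$, and put $\bar x=\ip ex/m$. By \eqref{eq:elas}, $\xi(b)b^{-1/2}$ is nondecreasing and $\xi(b)b^{-3/2}$ is nonincreasing. So no value of $\xi(b)/b$ exceeds $\sqrt3$ times another. Since $\bar x$ is a mean of such values, with weights $\beta_j/m$,
$$
\bar x/\sqrt3\le\xi(b)/b\le\sqrt3\,\bar x,\qquad\xi'(b)\ge\bar x/\sqrt{12}.
$$
Now \eqref{eq:var} gives $1\ge\|x\|^2/m\ge\bar x^2(1+\sigma^2/12)$. Therefore
\begin{equation}\label{eq:short}
\bar x\le1-\sigma^2/25,\qquad0\le\xi\le2.6 .
\end{equation}
In particular, $\nu=m+1-\ip ex$ satisfies $160\le m\sigma^2/25\le\nu\le m+1$.

By Lemma~\ref{lem:valid}, $E_\rho x-x=(\zeta(\beta_j))_j$, where $\zeta(b)=\hat h(b)\Gamma(b)$ and
$$
\hat h(b)=\frac{\rho b}{1+2\rho b},\qquad\Gamma(b)=(1+\hat h(b))(\nu-\xi(b))-\ip h\delta .
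$$
Since $\ip h\delta\le\rho m\nu$, \eqref{eq:rm} and \eqref{eq:short} give
$$
\Gamma\ge(1-\rho m)\nu-2.6\ge m\sigma^4/75-2.6>10 .
$$
Next, $0\le b\hat h'\le\hat h\le3/(2m)$. Hence
$$
b\Gamma'=b\hat h'\,(\nu-\xi)-(1+\hat h)\,b\xi'
$$
is the difference of two numbers in $[0,4]$, and $|b\Gamma'/\Gamma|\le0.4$. Also $b\hat h'/\hat h=1/(1+2\rho b)\in[0.9,1]$. Thus $\zeta>0$ and $b\zeta'/\zeta\in[0.5,1.4]$, which shows that $E_\rho x-x\in\mathcal K$.

So Lemma~\ref{lem:cone} applies. We have $\|e\|=R$, while $e\notin\overline U$ by \eqref{eq:short}. Hence no hybrid sequence converges to $e$, and by Lemma~\ref{lem:dich} every run breaks down. \qed
\end{proof}

\begin{remark}
The cone does not depend on $\rho$, so varying the step size within the admissible range does not restore convergence. If the slopes, before normalization, are drawn independently from any nondegenerate distribution on $[1,\frac32]$, then almost surely Theorem~\ref{th:5} applies for all large $m$.
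\end{remark}

\section{A duopoly example}
Let $K=[0,3]^2$, $p_1(s)=5-s$ and $p_2(s)=(4-s)/100$, without taxes or fees. Then $x^*=(2,1)$ and $\|B\|=1$. Take $x_0=0$ and any $\rho\in(0,1)$. We apply Lemma~\ref{lem:cone} with
$$
\mathcal K=\{(\xi_1,\xi_2):0\le6\xi_2\le\xi_1\},\qquad R=\|x^*\|=\sqrt5 .
$$
The set $U\subset K$ is a circular sector. On it, $3\xi_1+\xi_2$ is largest at the corner $\sqrt{5/37}\,(6,1)$, where it equals $19\sqrt{5/37}<7$. For $x=(\xi_1,\xi_2)\in U$ we have $\delta_1=5-2\xi_1-\xi_2$ and $\delta_2=4-\xi_1-2\xi_2$, so
$$
5\delta_1-\delta_2=3(7-3\xi_1-\xi_2)>0,\qquad3\delta_2-\delta_1\ge7-\tfrac{11}6\sqrt5>0 .
$$
In particular, $\delta_1,\delta_2>0$. Moreover, $\rho/3<h_1<1/3$ and $h_2<\rho/100$. Formula \eqref{eq:lin} gives
\begin{align*}
z_1-\xi_1&=h_1(\delta_1-h_2\delta_2)>\tfrac{19}{60}\rho\delta_1,\\
0<z_2-\xi_2&=h_2(\delta_2-h_1\delta_1)<\tfrac3{60}\rho\delta_1 .
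\end{align*}
The formula is valid here because $0\le z_j\le y_j\le\xi_j+\delta_j/2\le5/2$. Hence $E_\rho x-x\in\mathcal K$.

Since $U$ is closed and $x^*\notin U$, Lemmas~\ref{lem:cone} and~\ref{lem:dich} show that all three algorithms break down, for every admissible $\rho$ and $\{\alpha_n\}$. The first firm reacts much faster than the second, so the iterates reach distance $\|x^*\|$ from the origin only while the second firm still produces too little. The hybrid step never allows that distance to decrease.

\section*{Concluding remarks}
At an interior fixed point where $T$ is differentiable, the hybrid step itself imposes a monotonicity condition. Local convergence for some parameters requires $I-T'(x^*)$ to be monotone. Local convergence of the Mann form for all admissible parameters requires $T'(x^*)$ to be nonexpansive. The Nash--Cournot model of \cite{HMA} can violate even the first condition for every admissible step size.

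For that model there is a simple remedy. If $C_n$, $Q_n$ and the projection are formed with the inner product $\ip{D^{-1}u}v$, then \eqref{eq:contr} and Lemma~\ref{lem:basic} give convergence in every market, for all admissible parameters.

The constants $(m+2)^2$ and $8$ are sharp in the senses stated in Theorems~\ref{th:3} and~\ref{th:4}. We have not optimized the constants $1/57$ and $1000$, and we do not determine the exact threshold for the single starting point $x_0=0$.

\end{document}
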